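\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Chebyshev-Center Directions over Frequency Bands Train\\ Wide Elliptic PINNs in Polylogarithmically Many Steps}
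\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direction-selection methods for physics-informed neural networks (PINNs) combine the gradients of a few loss terms, and their usual guarantee is Pareto stationarity. We show that such a method can also remove spectral bias. We split the residual and boundary losses into $O(\log(1/\epsilon))$ unweighted frequency bands and follow the Chebyshev-center direction of Yoon, Bae, Ho-Nguyen and Lee with a scale-invariant step length. Consider a semilinear second-order elliptic Dirichlet problem on a smooth domain, with sufficiently regular data, invertible linearizations and an a priori bound. With high probability, the method trains a randomly initialized two-layer network to $H^2$ error $\epsilon$ in $O(\log^2(1/\epsilon))$ steps. The network has sufficiently smooth ReLU$^k$ or multiscale $\tanh$ neurons, its width is polynomial in $1/\epsilon$, and it operates in the kernel regime. The method uses no loss weights and no spectral information about the equation or the network, and the equation may be strongly nonlinear. Conversely, for the one-dimensional Poisson problem and the infinite-width ReLU$^k$ network, every method that moves in the span of the gradients of the usual losses needs $\epsilon^{-\Omega(1)}$ steps in the worst case. Among splittings into spectral bands of that model, our number of bands is optimal up to a factor $O(\log\log(1/\epsilon))$ for a polylogarithmic step count.
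\end{abstract}

\section{Introduction}
\label{sec:intro}

A physics-informed neural network (PINN) represents the solution of a partial differential equation (PDE) by a network, which is fitted by minimizing the equation residual and the boundary mismatch~\cite{raissi}. The formulation is very general, but high accuracy is expensive. Two explanations are commonly given. First, the gradients of the loss terms differ greatly in size and may oppose each other~\cite{wang21,dcgd}. Second, within a single term, high-frequency errors are corrected far more slowly than low-frequency errors. This effect is called spectral bias~\cite{rahaman,wang22}.

The two difficulties are usually treated with different tools. The first is addressed by adaptive weights~\cite{wang21,wang22} or by selecting a direction from the individual gradients~\cite{mgda,pcgrad,dcgd,config}. Yoon, Bae, Ho-Nguyen and Lee~\cite{yoon} recently derived such a direction from one geometric principle, the Chebyshev center of the dual cone. Their guarantee, like the general nonconvex theory of these methods~\cite{hu}, concerns stationarity. It does not say that the PDE is solved, or that anything is gained over gradient descent. The second difficulty is addressed by preconditioners designed for a given operator and model, or by solving a large linear system at every step~\cite{deryck,he,muller}. This leaves a basic question: can direction selection change the order of the number of steps needed to solve a PDE?

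We show that it can, if it is given the right losses. Our starting point is that spectral bias is itself an imbalance between losses, hidden inside the residual term. Once that term is split into dyadic frequency bands, the bands of an elliptic problem become jointly well conditioned after each is multiplied by a suitable constant. The constants depend on the equation and on the network. The Chebyshev-center direction does not need them, because it is invariant under rescaling of the losses. It also lies in the dual cone, so it is a descent direction for all weightings of the bands at once. It therefore controls a strong norm of the residual that the algorithm never computes. For a nonlinear equation, this control supplies the a priori estimate that makes convergence global.

Our main result, Theorem~\ref{thm:main}, concerns well-posed semilinear second-order elliptic Dirichlet problems with regular data, and wide networks whose tangent kernel generates a Sobolev space. With $O(\log(1/\epsilon))$ bands, the method reaches $H^2$ error $\epsilon$ in $O(\log^2(1/\epsilon))$ steps, hence with $O(\log^3(1/\epsilon))$ gradient evaluations. Corollary~\ref{cor:finite} gives this conclusion for two concrete architectures with all layers trained, polynomial width and polynomially many collocation points. We are not aware of an earlier polylogarithmic bound on gradient evaluations for a finite network and a nonlinear boundary value problem. Theorem~\ref{thm:lower} shows that the gain is exponential. For the one-dimensional Poisson problem in the infinite-width limit, no linear combination of current and past gradients of the usual losses avoids a polynomial number of steps.

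\section{Preliminaries}
\label{sec:pre}

\paragraph{Physics-informed neural networks for elliptic problems}
Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary. We consider
\begin{equation}\label{pde}
\cN[u]:=-\sum_{i,j=1}^d a_{ij}(x)\,\partial_i\partial_j u+\varphi(x,u,\nabla u)=f\ \text{ in }\Omega,
\qquad u=f_b\ \text{ on }\partial\Omega,
\end{equation}
where $(a_{ij})$ is smooth and uniformly positive definite on $\overline\Omega$, and $\varphi\in C^\infty(\overline\Omega\times\R\times\R^d)$. Write
\[
F(u):=\bigl(\cN[u]-f,\ u|_{\partial\Omega}-f_b\bigr),\qquad
Y:=L^2(\Omega)\times L^2(\partial\Omega),\qquad
Y^t:=H^{t-2}(\Omega)\times H^{t-1/2}(\partial\Omega).
\]
For $d=1$, all boundary spaces are $\R^2$. The usual residual and boundary losses of a network $u_\theta$ are the squared $L^2$ norms of the two components of $F(u_\theta)$. Throughout,
\[
\ell:=\lfloor d/2\rfloor+2,\qquad X:=H^\ell(\Omega)\subset H^2(\Omega)\cap C^1(\overline\Omega),
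\]
and $\sigma\ge\ell+2$ is a real number that will be determined by the architecture.

\paragraph{Spectral bias and convergence of training}
A wide network stays close to its linearization, and its training is governed by the neural tangent kernel~\cite{jacot,chizat}. For linear PDEs, gradient descent then converges at a rate set by the smallest eigenvalue of a Gram matrix~\cite{gao}, which deteriorates as the resolution grows. Natural gradient methods remove this dependence by inverting a Gram matrix~\cite{muller,xu}. Other remedies use Sobolev losses~\cite{lu,yu}, operator-dependent preconditioners~\cite{deryck,he}, or multilevel architectures~\cite{mscale,dolean}. For nonlinear PDEs, the kernel of the residual changes during training even at infinite width~\cite{bonfanti}. That an elliptic problem becomes well conditioned after one rescaling per dyadic level is the classical principle of multilevel preconditioning~\cite{bpx,dahmen}, on which we build. Choosing the coefficients of several search directions automatically also underlies multipreconditioned conjugate gradients~\cite{bridson} and aligned multi-objective optimization~\cite{efroni}, for linear systems and convex losses respectively.

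\paragraph{Chebyshev center of the dual cone}
Let $g_1,\dots,g_m$ be nonzero loss gradients and $\hat g_i:=g_i/\|g_i\|$. In the Euclidean case, Yoon et al.~\cite{yoon} maximize $\min_i\ip{\hat g_i}{v}$ over $\|v\|\le1$. They compute the solution from the dual problem
\begin{equation}\label{dual}\tag{D}
\min_\alpha\ \Bigl\|\sum_i\alpha_i\hat g_i\Bigr\|\quad\text{s.t.}\quad\sum_i\alpha_i=1,\quad\alpha_i\ge0 .
\end{equation}
Let $w$ be the optimal combination. The Chebyshev radius is $r=\|w\|\le1$. If $r>0$, the selected direction is $v=w/r$, and the optimality condition of \eqref{dual} reads
\begin{equation}\label{margin}
\ip{\hat g_i}{v}\ge r\qquad\text{for all }i .
\end{equation}

\section{Methodology}
\label{sec:method}

\subsection{Splitting the losses into frequency bands}

\begin{definition}[Dyadic splitting]\label{def:split}
A dyadic splitting consists of finite-rank orthogonal projections $(P_j)_{j\ge0}$ on $L^2(\Omega)$ and $(Q_j)_{j\ge0}$ on $L^2(\partial\Omega)$, each family mutually orthogonal and summing to the identity, with the following property. For $t\in\{\sigma-1,\sigma\}$, the expression
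\begin{equation}\label{bandnorm}
\|(y,z)\|_{Y^t}^2:=\sum_{j\ge0}\Bigl(4^{j(t-2)}\|P_jy\|_{L^2}^2+4^{j(t-1/2)}\|Q_jz\|_{L^2}^2\Bigr)
\end{equation}
is finite exactly on $Y^t$ and defines an equivalent norm there.
\end{definition}

Such a splitting can be built from the domain and an upper bound on $\sigma$. For an integer $n\ge\sigma$, there is a self-adjoint operator $\Lambda\ge1$ on $L^2(\Omega)$ with compact inverse such that $\Lambda^n$ has domain $H^n(\Omega)$. By interpolation, $\Lambda^t$ has domain $H^t(\Omega)$ for $0\le t\le n$~\cite[Chapter~1]{lions}. Let $P_j$ be the spectral projection of $\Lambda$ for $[2^j,2^{j+1})$, and do the same on $\partial\Omega$. We use the norms \eqref{bandnorm} from now on.

Given a number of levels $J$, we train with the $m=2J$ losses
\begin{equation}\label{losses}
\tfrac12\bigl\|P_j(\cN[u_\theta]-f)\bigr\|_{L^2(\Omega)}^2,\qquad
\tfrac12\bigl\|Q_j(u_\theta-f_b)\bigr\|_{L^2(\partial\Omega)}^2,\qquad 0\le j<J,
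\end{equation}
which we list as $\cL_1,\dots,\cL_m$. They carry no weights. Their sum is the usual PINN loss with the highest frequencies omitted, as in variational PINNs~\cite{vpinn}.

Algorithm~\ref{alg:main} uses exactly the direction of~\cite{yoon}. Their scalar multiplier $\sum_i\ip{g_i}{v}$ depends on the scales of the losses. We replace it by $r\max_i2\cL_i/\|g_i\|$, a variant of Polyak's step length~\cite{polyak}. The whole sequence of iterates is then unchanged when any loss is multiplied by a positive constant.

\begin{algorithm}[t]
\caption{Chebyshev-Center Descent over Frequency Bands}
\label{alg:main}
\begin{algorithmic}[1]
\Require Initial point $\theta_0$, losses $\cL_1,\dots,\cL_m$ from \eqref{losses}, learning rate $\eta>0$
\For{$t=0,1,2,\dots$}
\State Compute $g_i\gets\nabla\cL_i(\theta_t)$ and set $I\gets\{i:g_i\ne0\}$
\State If $I=\emptyset$, stop and let all later iterates equal $\theta_t$
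\State Solve \eqref{dual} over $i\in I$ and set $w_t\gets\sum_{i\in I}\alpha_i\hat g_i$
\State Set $\delta_t\gets\max_{i\in I}2\cL_i(\theta_t)/\|g_i\|$
\State Update $\theta_{t+1}\gets\theta_t-\eta\,\delta_t\,w_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Contraction under an unknown scaling}

The next proposition isolates the role of the Chebyshev center. If some rescaling makes the residuals well conditioned, one step contracts the largest rescaled residual. The rescaling appears only in the analysis.

\begin{proposition}\label{prop:step}
Let $G=(G_1,\dots,G_m)$ be a $C^1$ map from a Hilbert space to a product of $m$ Euclidean spaces, and let each $\cL_i$ be a positive constant multiple of $\|G_i\|^2$. Put $\rho(\cdot):=\max_i\|G_i(\cdot)\|$. Suppose that $\rho(\theta)>0$, that $DG$ is $\beta$-Lipschitz on the closed unit ball around $\theta$, and that for some $0<\mu\le M$,
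\[
\mu\|z\|\le\|DG(\theta)^*z\|\le M\|z\|\qquad\text{for all }z .
\]
Let $\kappa:=M/\mu$ and $\eta\le\min\{1/(2\kappa^2),\ \mu^2/(2\beta\rho(\theta)),\ \mu/\rho(\theta)\}$. Then the Chebyshev radius at $\theta$ satisfies $r\ge1/(\kappa\sqrt m)$, and the next iterate $\theta^+$ of Algorithm~\ref{alg:main} satisfies
\[
\rho(\theta^+)\le\Bigl(1-\frac{\eta}{4\kappa^3m}\Bigr)\rho(\theta),\qquad
\|\theta^+-\theta\|\le\min\Bigl\{1,\ \frac{4\kappa\sqrt m}{\mu}\bigl(\rho(\theta)-\rho(\theta^+)\bigr)\Bigr\}.
\]
\end{proposition}

A band whose residual is already very small may overshoot during a step. The proposition allows this, so a nearly solved band does not limit the step length.

\subsection{Convergence analysis}

We impose on the equation the two hypotheses of the classical continuity method. Neither depends on the data $(f,f_b)\in Y^\sigma$.

\begin{assumption}[Well-posedness]\label{ass:pde}
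(a) If $u,h\in H^{\sigma-1}(\Omega)$ and $DF(u)h=0$, then $h=0$. (b) Every subset of $H^{\sigma-1}(\Omega)$ whose image under $F$ is bounded in $Y^{\sigma-1}$ is bounded.
\end{assumption}

\begin{proposition}\label{prop:examples}
Let $\varphi(x,u,\nabla u)=b(x)^\top\nabla u+\psi(x,u)$ with $b$ and $\psi$ smooth. Assumption~\ref{ass:pde} holds if either (i) $\psi$ is linear in $u$ and the homogeneous Dirichlet problem has only the zero solution, or (ii) $\partial_u\psi\ge0$.
\end{proposition}

Case (i) includes the nonresonant Helmholtz equation. Case (ii) has no growth restriction, and includes $-\Delta u+u^3=f$ and $-\Delta u+\sinh u=f$ in every dimension.

We next describe the networks. Let $\cH$ be $H^\sigma(\Omega)$ with any equivalent Hilbert norm, and let $\iota:\cH\to X$ be the inclusion. A model is a $C^1$ map $U:\theta\mapsto u_\theta$ from a Hilbert space of parameters to $X$, together with an initial point $\theta_0$.

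\begin{definition}[Lazy model]\label{def:lazy}
Let $0<\tau<1/e$. A model is \emph{$\tau$-lazy with tangent space $\cH$} if
\[
U(\theta_0)=0,\qquad \|DU(\theta_0)DU(\theta_0)^*-\iota\iota^*\|_{X\to X}\le\tau^2,
\]
and $DU$ is $\tau$-Lipschitz on the closed ball of radius $\log(1/\tau)$ around $\theta_0$.
\end{definition}

Thus $\cH$ is the reproducing kernel Hilbert space of the limiting tangent kernel. The \emph{infinite-width model} $U=\iota$, $\theta_0=0$ is $\tau$-lazy for every $\tau$. For finite examples, choose $B$ with $\overline\Omega\subset\{\|x\|<B\}$, and consider networks of even width $W$,
\begin{equation}\label{net}
u_\theta(x)=\frac1{\sqrt W}\sum_{l=1}^W a_l\,\varrho_l(\omega_l^\top x-b_l),
\end{equation}
in which all $a_l,\omega_l,b_l$ are trained. The first $W/2$ neurons are initialized independently, with $a_l=1$, $\omega_l$ uniform on the unit sphere and $b_l$ uniform on $[-B,B]$. The other neurons are copies of these with $a_l=-1$.

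\begin{proposition}\label{prop:net}
Let $k\ge\ell+2$ be an integer, and consider one of the following architectures.
\begin{itemize}
\item ReLU$^k$: $\varrho_l(y)=y_+^k$, and $\sigma=k+(d-1)/2$.
\item Multiscale $\tanh$: $\varrho_l(y)=\gamma_l^{-k}\tanh(\gamma_ly)$, where the independent frozen scale $\gamma_l$ equals $2^i$ with probability $2^{-i}$ for $i\ge1$, and $\sigma=k+d/2$.
\end{itemize}
There are a space $\cH$ as above and a constant $C$ such that, for all $p\in(0,1)$, $\tau\in(0,1/e)$ and $W\ge Cp^{-1}\tau^{-4}$, the network \eqref{net} is $\tau$-lazy with tangent space $\cH$ with probability at least $1-p$.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\sigma\ge\ell+2$ and let Assumption~\ref{ass:pde} hold. Fix $\cH$, a dyadic splitting, and a bound on $\|(f,f_b)\|_{Y^\sigma}$. Then \eqref{pde} has a unique solution $u^\star\in H^{\sigma-1}(\Omega)$, and there are constants $\epsilon_0,\eta_0,C>0$, depending only on $\Omega$, $\cN$ and these fixed objects, with the following property. Let $0<\epsilon\le\epsilon_0$, $0<\eta\le\eta_0$ and $J=\lceil2\log_2(1/\epsilon)\rceil$. For every $\epsilon^{2\sigma+2}$-lazy model with tangent space $\cH$, the iterates of Algorithm~\ref{alg:main} satisfy
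\[
\|u_{\theta_t}-u^\star\|_{H^\ell(\Omega)}\le\epsilon\qquad\text{for all }t\ge\frac{C}{\eta}\log^2\frac1\epsilon .
\]
\end{theorem}

The data need not be small. Although the network is nearly linear in its parameters, the function $u_\theta$ travels from $0$ to $u^\star$, and the linearized equation changes along the way.

In practice, integrals are replaced by sums. Given nodes $x_n$ and quadrature weights $\pi_n$, the collocation version of $P_jy$ is the element $\tilde P_jy$ of the range of $P_j$ such that $\ip{\tilde P_jy}{e}=\sum_n\pi_ny(x_n)e(x_n)$ for all $e$ in that range. We define $\tilde Q_j$ in the same way.

\begin{corollary}\label{cor:finite}
Under the hypotheses of Theorem~\ref{thm:main}, its conclusion holds with probability at least $1-p$ for either network of Proposition~\ref{prop:net}, provided that $W\ge Cp^{-1}\epsilon^{-8\sigma-8}$. If also $k\ge6$, the same is true with $\tilde P_j,\tilde Q_j$ in \eqref{losses}, for any quadrature rules whose error on the unit ball of $C^1$ is at most $W^{-C}$. Such rules exist with a number of nodes polynomial in $W$.
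\end{corollary}

\begin{remark}
The threshold $\eta_0$ does not depend on $\epsilon$. Taking $\eta=1/\log(1/\epsilon)$ therefore gives an algorithm with no parameter to tune, which succeeds in $O(\log^3(1/\epsilon))$ steps for all sufficiently small $\epsilon$. Our bounds count steps and gradient evaluations. The cost of one evaluation still grows with the width and the number of nodes.
\end{remark}

\section{Comparative analysis}
\label{sec:compare}

\subsection{Comparison with methods that use few losses}

Given a list of losses, call a sequence a \emph{span method} if
\[
\theta_{t+1}\in\theta_0+\operatorname{span}\{\nabla\cL_i(\theta_{t'}):t'\le t,\ \text{all }i\}\qquad\text{for all }t .
\]
The coefficients are arbitrary and may even depend on the solution. The class contains gradient descent with any adaptive weights and step sizes, momentum and conjugate gradient methods, MGDA~\cite{mgda}, PCGrad~\cite{pcgrad}, DCGD~\cite{dcgd}, ConFIG~\cite{config}, and the Euclidean method of~\cite{yoon}. It does not contain coordinatewise methods such as Adam.

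We take $\Omega=(-1,1)$, $\cN[u]=-u''$, $f_b=0$, and the infinite-width model of the ReLU$^k$ network with $k\ge4$ and $B=2$. Let $A_r:\cH\to L^2(\Omega)$ be the map $u\mapsto-u''$. The tangent kernel of the residual is the compact positive operator $K:=A_rA_r^*$. Order its eigenvectors by decreasing eigenvalue. A \emph{$q$-band splitting} divides them into at most $q$ blocks of consecutive indices, with projections $\Pi_i$. Its losses are $\frac12\|\Pi_i(A_ru-f)\|^2$ together with $\frac12u(-1)^2$ and $\frac12u(1)^2$. The case $q=1$ is the usual PINN.

\begin{theorem}\label{thm:lower}
In this setting there is $c>0$, depending only on $k$, with the following property. For all $q,T\ge1$ and every $q$-band splitting, there is $f$ with $\|f\|_{H^{k-2}}\le1$ such that every span method satisfies
\[
\|u_{\theta_T}-u^\star\|_{H^2}\ge c\,(3T)^{-(q+4k)} .
\]
\end{theorem}

With the usual losses, accuracy $\epsilon$ for all such $f$ thus requires $T\ge\frac13(c/\epsilon)^{1/(4k+1)}$. A polylogarithmic number of steps requires $q=\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.

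Theorem~\ref{thm:main} applies to the same model, the same data and the same family of splittings. Indeed, $K^{1/2}$ and $A_r$ have the same range, which is $H^{k-2}(\Omega)$. By interpolation, a multiple of $K^{-1/(2k-4)}$ can serve as $\Lambda$ in the construction after Definition~\ref{def:split}. Hence $O(\log(1/\epsilon))$ bands and $O(\log^2(1/\epsilon))$ steps suffice.

\subsection{Comparison with preconditioning and equality-based methods}

\paragraph{Sobolev losses}
The proof of Theorem~\ref{thm:main} uses the weights in \eqref{bandnorm} with $t=\sigma$. A user who knows $\sigma$ could put them into the loss, in the spirit of~\cite{yu,deryck}, and we claim no advantage over that choice. However, $\sigma$ depends on the activation, the initialization and the dimension. Any fixed error in $\sigma$ changes the ratio between the first and the last weight by a power of $1/\epsilon$. Algorithm~\ref{alg:main} needs no estimate of it.

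\paragraph{Natural gradient methods}
These methods also adapt to the unknown kernel~\cite{muller,xu}. Each step solves a linear system with one unknown per parameter or per collocation point. The dual problem in Algorithm~\ref{alg:main} has only $O(\log(1/\epsilon))$ unknowns.

\paragraph{ConFIG}
The proof of Proposition~\ref{prop:step} uses the direction only through \eqref{margin} and the bound $r\ge1/(\kappa\sqrt m)$. It also shows that the Gram matrix $\mathbf G$ of the normalized gradients satisfies $\mathbf G\succeq\kappa^{-2}I$. The unit ConFIG direction $\tilde v$ has the common inner product $\tilde r=(\mathbf 1^\top\mathbf G^{-1}\mathbf 1)^{-1/2}\ge1/(\kappa\sqrt m)$ with them. Our upper bounds therefore also hold with $w_t$ replaced by $\tilde r\tilde v$.

\section{Conclusions}
\label{sec:conclusions}

For wide networks with a Sobolev tangent space and well-posed semilinear elliptic problems, Chebyshev-center descent over logarithmically many frequency bands solves the PDE in polylogarithmically many steps. Each property of the direction has a separate role. Scale invariance removes the spectral bias, simultaneous descent yields the a priori bound, and the Chebyshev radius sets the rate. In the model problem of Section~\ref{sec:compare}, no span method achieves this with a bounded number of spectral bands.

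The analysis is confined to the kernel regime, and its width requirement is far above practical sizes. It does not cover time-dependent equations or $\tanh$ networks with standard single-scale initialization, and we have not tested the method numerically. It would be useful to know which splittings suit those settings, and whether the adaptation to unknown scales persists when the features change during training.

\clearpage
\appendix

\section{Additional detail and proofs for section~\ref{sec:method}}

\subsection{Standard facts}

Write $F(u)=Au+(\Phi(u),0)-(f,f_b)$, where $Au:=(-\sum a_{ij}\partial_i\partial_ju,\ u|_{\partial\Omega})$ and $\Phi(u):=\varphi(\cdot,u,\nabla u)$. We use three classical results.
\begin{itemize}
\item[(F1)] The map $A:H^t(\Omega)\to Y^t$ is an isomorphism for every real $t\ge2$. This is elliptic regularity~\cite[Chapter~2]{lions} together with the maximum principle.
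\item[(F2)] For smooth $\psi$ and $t>d/2$, the map $y\mapsto\psi(\cdot,y)$ on (vector-valued) $H^t(\Omega)$ is $C^\infty$, and each of its derivatives is bounded on bounded sets. Moreover, $\|\psi(\cdot,y)\|_{H^t}\le C(1+\|y\|_{H^t})$, where $C$ depends on $y$ only through a bound on $\|y\|_{L^\infty}$~\cite[Chapter~5]{runst}.
\item[(F3)] A proper $C^1$ map between Banach spaces whose derivative is everywhere invertible is a diffeomorphism~\cite[Chapter~3]{ambrosetti}.
\end{itemize}
Since $\sigma-3\ge\ell-1>d/2$, fact (F2) applies to $\Phi:H^{t+1}\to H^t$ for $t\in\{\ell-1,\sigma-3,\sigma-2\}$. In particular, $F:X\to Y$ is smooth, with each derivative bounded on bounded sets. We also have $H^{\sigma-1}(\Omega)\subset C^2(\overline\Omega)$.

\subsection{Proof of proposition~\ref{prop:step}}

By scale invariance, we may assume that $\cL_i=\frac12\|G_i\|^2$. All quantities are evaluated at $\theta$ unless stated otherwise. Let $\rho_i:=\|G_i\|$. The gradient $g_i$ is $DG^*$ applied to the vector whose only nonzero block is $G_i$. Hence
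\[
\mu\rho_i\le\|g_i\|\le M\rho_i,\qquad I=\{i:\rho_i>0\},\qquad \rho/M\le\delta\le\rho/\mu .
\]

\noindent\textbf{Step 1: Lower bound on the radius.}
For any real coefficients $(\alpha_i)_{i\in I}$, we have $\sum_i\alpha_i\hat g_i=DG^*z$, where $z_i=\alpha_iG_i/\|g_i\|$ for $i\in I$ and $z_i=0$ otherwise. Since $\|z_i\|\ge|\alpha_i|/M$, it follows that $\|\sum_i\alpha_i\hat g_i\|\ge\|\alpha\|_2/\kappa$. On the simplex $\|\alpha\|_2\ge1/\sqrt m$, so $r\ge1/(\kappa\sqrt m)$.

\medskip\noindent\textbf{Step 2: Decrease of the largest residual.}
The update is $\theta^+=\theta-hv$ with $\|v\|=1$ and $h=\eta\delta r\le\eta r\rho/\mu$. The conditions on $\eta$ and the bound $r\le1$ give
\[
h\le1,\qquad hM^2\le r\mu\rho,\qquad 2hr\mu\le\rho,\qquad \beta h\le r\mu/2 .
\]
By \eqref{margin}, $\ip{g_i}{v}\ge r\mu\rho_i$ for $i\in I$, and this is trivial for $i\notin I$. Because $2hr\mu\le\rho$, the function $x^2-2hr\mu x$ attains its maximum over $[0,\rho]$ at $x=\rho$. Thus, for every $i$,
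\[
\|G_i-h\,DG_iv\|^2\le\rho_i^2-2hr\mu\rho_i+h^2M^2\le\rho^2-hr\mu\rho\le\Bigl(\rho-\frac{hr\mu}2\Bigr)^2 .
\]
The Taylor remainder has norm at most $\beta h^2/2\le hr\mu/4$. Therefore
\[
\rho(\theta^+)\le\rho-hr\mu/4 .
\]
Together with Step 1, this gives the bound on $h=\|\theta^+-\theta\|$. Since $h\ge\eta r\rho/M$, it also gives $\rho-\rho(\theta^+)\ge\eta r^2\rho/(4\kappa)\ge\eta\rho/(4\kappa^3m)$.
\qed

\subsection{Proof of proposition~\ref{prop:examples}}

In case (i), part (a) is the hypothesis. The linear part of $F:H^{\sigma-1}\to Y^{\sigma-1}$ is an injective compact perturbation of $A$. It is therefore an isomorphism, which gives (b).

In case (ii), the linearized operator has a nonnegative zeroth-order coefficient, so (a) follows from the maximum principle. For (b), let $F(u)$ be bounded in $Y^{\sigma-1}$. Then $\cN[u]$ and $u|_{\partial\Omega}$ are bounded in the supremum norm. Write $\psi(x,u(x))=\psi(x,0)+c(x)u(x)$ with $c\ge0$. The maximum principle estimate~\cite[Theorem~3.7]{gt}, whose constant does not depend on $c$, bounds $\|u\|_{L^\infty}$. By (F1), (F2) and interpolation,
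\[
\|u\|_{H^{\sigma-1}}\le C(1+\|u\|_{H^{\sigma-2}})\le\tfrac12\|u\|_{H^{\sigma-1}}+C'(1+\|u\|_{L^2}),
\]
which proves (b).
\qed

\subsection{Proof of proposition~\ref{prop:net}}

Representations of Sobolev functions by ReLU$^k$ ridge functions are known~\cite{lmx}. We include a proof for our initialization and for both activations. Fix $B'<B$ with $\overline\Omega\subset\{\|x\|<B'\}$. Let $t:=\sigma-(d-1)/2$, so that $t=k$ for ReLU$^k$ and $t=k+1/2$ for $\tanh$. Expectations refer to the initialization of one neuron.

\medskip\noindent\textbf{Step 1: One dimension.}
For a square-integrable function $c$ of the bias and the scale, let $(\cT_1c)(y):=\mathbb E[c\,\varrho'(y-b)]$. We claim that $\cT_1$ is bounded and onto $H^t(-B',B')$.

For ReLU$^k$, the $k$th derivative of $\cT_1c$ is a constant multiple of $c$, which gives boundedness. Any $h\in H^k(-B',B')$ extends to an $H^k$ function supported in $(-B,B)$. Taylor's formula $h(y)=\int_{-B}^Bh^{(k)}(b)(y-b)_+^{k-1}db/(k-1)!$ then gives surjectivity.

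For $\tanh$, let $\varrho_i$ be the activation of scale $2^i$. Up to a constant factor, $\cT_1c=\sum_i2^{-i}c_i*\varrho_i'$, with each $c_i$ supported in $[-B,B]$. The Fourier transform of $\varrho_i'$ is $2^{-ik}\chi(\nu/2^i)$, where $\chi(\nu)=\pi\nu/\sinh(\pi\nu/2)$ is positive and decays exponentially. Hence, uniformly in $n\ge1$,
\[
\Sigma_n(\nu):=\sum_{i\ge n}2^{-i(2k+1)}\chi(\nu/2^i)^2\asymp(2^n+|\nu|)^{-2t}.
\]
The case $n=1$ and the Cauchy--Schwarz inequality give boundedness. Given $h$, extend it boundedly to $H^t(\R)$. Put $\hat c_i:=2^{-ik}\chi(\nu/2^i)\hat h/\Sigma_n$ for $i\ge n$, and $c_i:=0$ otherwise. Then
\[
\sum_i2^{-i}c_i*\varrho_i'=h,\qquad\sum_i2^{-i}\|c_i\|_{L^2}^2\le C4^{nt}\|h\|_{H^t}^2 .
\]
Restricting each $c_i$ to $[-B,B]$ changes the first sum on $(-B',B')$ by a function whose $C^{k+1}$ norm is at most $C2^{nt}\sup_{i\ge n}4^ie^{-2^i(B-B')}\|h\|_{H^t}$. This factor tends to zero as $n\to\infty$. Thus $\cT_1$ has an approximate right inverse with error below $1/2$, and it is onto.

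\medskip\noindent\textbf{Step 2: Superposition of ridge functions.}
We claim that the functions $x\mapsto\int_{S^{d-1}}h_\omega(\omega^\top x)\,d\omega$ with $\int\|h_\omega\|_{H^t(\R)}^2d\omega<\infty$, restricted to $\Omega$, form exactly $H^\sigma(\Omega)$.

The frequencies $|\nu|\le1$ of $h_\omega$ contribute a smooth function. By polar coordinates, the frequencies $\nu>1$ contribute a function whose Fourier transform at $\nu\omega$ is proportional to $\nu^{1-d}\hat h_\omega(\nu)$. Its squared $H^\sigma(\R^d)$ norm is at most $C\iint\nu^{2\sigma-d+1}|\hat h_\omega(\nu)|^2d\nu\,d\omega$, which is finite because $2\sigma-d+1=2t$. The frequencies $\nu<-1$ are treated in the same way. Conversely, extend $u\in H^\sigma(\Omega)$ to $\R^d$. Fourier inversion represents $u$ with $\hat h_\omega(\nu)$ proportional to $|\nu|^{d-1}\hat u(\nu\omega)$, and then $\int\|h_\omega\|_{H^t}^2d\omega\le C\|u\|_{H^\sigma}^2$.

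\medskip\noindent\textbf{Step 3: The tangent space.}
Let $\psi_0,\dots,\psi_{d+1}\in X$ be the parameter derivatives of a neuron at initialization. Up to sign, they are
\begin{equation}\label{features}
\varrho(\omega^\top x-b),\qquad x_j\,\varrho'(\omega^\top x-b)\quad(1\le j\le d),\qquad\varrho'(\omega^\top x-b).
\end{equation}
Define $\cT c:=\mathbb E\sum_jc_j\psi_j$ for square-integrable $c$, and let $\cH$ be the range of $\cT$ with the quotient norm. Then $\iota\iota^*=\cT\cT^*=\mathbb E\sum_j\psi_j\otimes\psi_j$.

By Steps 1 and 2, the last feature generates exactly $H^\sigma(\Omega)$. The middle features generate subsets of it, because multiplication by $x_j$ preserves $H^\sigma(\Omega)$. So does the first, whose ridge profiles are antiderivatives of those in Step 1. Hence $\cH=H^\sigma(\Omega)$, and the norms are equivalent by the closed graph theorem.

\medskip\noindent\textbf{Step 4: Finite width.}
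The paired initialization gives $U(\theta_0)=0$. The operator $DU(\theta_0)DU(\theta_0)^*$ is the average of $W/2$ independent copies of $\sum_j\psi_j\otimes\psi_j$, whose Hilbert--Schmidt norms are uniformly bounded. Its mean squared Hilbert--Schmidt distance to $\iota\iota^*$ is $O(1/W)$. By Markov's inequality, the distance exceeds $\tau^2$ with probability $O(W^{-1}\tau^{-4})$, which is at most $p$.

Since $k\ge\ell+2$, the map $(a,\omega,b)\mapsto a\varrho(\omega^\top x-b)\in X$ is $C^1$. Within distance $R$ of its initialization, its derivative is $C(1+R)^{k+1}$-Lipschitz, uniformly in the scale. The Cauchy--Schwarz inequality over the neurons shows that $DU$ is $CW^{-1/2}(1+R)^{k+1}$-Lipschitz on the ball of radius $R$. For $R=\log(1/\tau)$ and $W\ge C'\tau^{-4}$, this constant is at most $\tau$.
\qed

\subsection{Proof of theorem~\ref{thm:main}}

All constants, including those in $O(\cdot)$, depend only on the objects fixed in the theorem. We take $\epsilon$ sufficiently small throughout.

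\medskip\noindent\textbf{Step 1: Existence and stability.}
Consider $F_0:=F+(f,f_b)$ as a map $H^{\sigma-1}\to Y^{\sigma-1}$. It does not depend on the data. Its derivative at any point is a compact perturbation of $A$ and is injective by Assumption~\ref{ass:pde}(a), so it is invertible.

Suppose that $F_0(u_n)$ converges. By Assumption~\ref{ass:pde}(b), $(u_n)$ is bounded, so a subsequence converges in $H^{\sigma-2}$. Along it, $\Phi(u_n)$ converges in $H^{\sigma-3}$. Hence $Au_n$ converges in $Y^{\sigma-1}$ and $u_n$ converges in $H^{\sigma-1}$. Thus $F_0$ is proper, and it is a diffeomorphism by (F3). This gives the unique solution $u^\star$.

The admissible data form a relatively compact subset of $Y^{\sigma-1}$, and the derivative of $F_0^{-1}$ is bounded on a uniform neighborhood of that subset. Consequently, for a constant $C_0$,
\begin{equation}\label{stab}
\|u-u^\star\|_{H^{\sigma-1}}\le C_0\|F(u)\|_{Y^{\sigma-1}}\qquad\text{whenever }\|F(u)\|_{Y^{\sigma-1}}\le1/C_0 .
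\end{equation}

\medskip\noindent\textbf{Step 2: Constants that do not depend on $\epsilon$.}
Choose $\bar\rho\ge1$ with $\|F(0)\|_{Y^\sigma}\le\bar\rho$. By Assumption~\ref{ass:pde}(b), there is $B_1>0$ such that
\begin{equation}\label{apriori}
\|F(u)\|_{Y^{\sigma-1}}\le2\bar\rho+1\quad\Longrightarrow\quad\|u\|_{H^{\sigma-1}}\le B_1 .
\end{equation}
Let $c_0$ be the norm of the inclusion $\cH\subset H^{\sigma-1}$, and define the convex set
\[
\cU:=\{u\in\cH:\|u\|_{H^{\sigma-1}}\le B_1+c_0\}.
\]
We claim that there are constants $\mu,M,\beta,C_1>0$ such that, for all $u\in\cU$, the derivative $DF(u):\cH\to Y^\sigma$ is invertible and
\begin{equation}\label{uniform}
\begin{gathered}
\|DF(u)\|\le M/2,\qquad\|DF(u)^{-1}\|\le1/(2\mu),\\
\|D^2F(u)\|_{\cH\times\cH\to Y^\sigma}\le\beta-1,\qquad\|F(u)\|_{Y^\sigma}\le C_1(1+\|u\|_{\cH}).
\end{gathered}
\end{equation}
Invertibility follows from the Fredholm alternative, as in Step 1. All bounds except the second follow from (F1) and from (F2) for $\Phi:H^{\sigma-1}\to H^{\sigma-2}$.

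If the second bound failed, there would be $u_n\in\cU$ and unit vectors $h_n\in\cH$ with $DF(u_n)h_n\to0$ in $Y^\sigma$. Along a subsequence, $u_n\to u$ weakly in $H^{\sigma-1}$ and strongly in $X$, and $h_n\to h$ strongly in $H^{\sigma-1}$. Passing to the limit in $Y$ gives $DF(u)h=0$, so $h=0$. Then (F1) and (F2) give
\[
1=\|h_n\|_{\cH}\le C\bigl(\|DF(u_n)h_n\|_{Y^\sigma}+\|h_n\|_{H^{\sigma-1}}\bigr)\to0,
\]
a contradiction. We set
\[
\kappa:=M/\mu,\qquad\eta_0:=\min\Bigl\{\frac1{2\kappa^2},\frac{\mu^2}{2\beta\bar\rho},\frac\mu{\bar\rho}\Bigr\}.
\]

\medskip\noindent\textbf{Step 3: A smooth companion of the network.}
A finite network need not be bounded in $\cH$, or even belong to it, so we compare it with a function that is. Let
\[
\tau:=\epsilon^{2\sigma+2},\qquad\Gamma:=2^{J\sigma},\qquad R:=1+4\kappa\sqrt m\,\bar\rho/\mu .
\]
Then $R=O(\sqrt{\log(1/\epsilon)})$, $R\le\log(1/\tau)$, and $\Gamma\tau R^2=O(\epsilon^{3/2})$.

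Write $D_0:=DU(\theta_0)$. The square root is operator monotone, so Definition~\ref{def:lazy} gives $\|(D_0D_0^*)^{1/2}-(\iota\iota^*)^{1/2}\|\le\tau$. In particular,
\begin{equation}\label{adj}
\bigl|\,\|D_0^*\xi\|-\|\iota^*\xi\|\,\bigr|\le\tau\|\xi\|\qquad\text{for all }\xi\in X .
\end{equation}
Polar decomposition provides partial isometries $V_0,V_1$ with $D_0=(D_0D_0^*)^{1/2}V_0$ and $\iota V_1=(\iota\iota^*)^{1/2}$. Then $V:=V_1V_0$ maps the parameter space to $\cH$, and it satisfies $\|V\|\le1$ and $\|D_0-\iota V\|\le\tau$. Define
\[
\bar u(\theta):=V(\theta-\theta_0),\qquad\cD:=\{\theta:\|\theta-\theta_0\|\le R,\ \bar u(\theta)\in\cU\}.
\]
The set $\cD$ is convex, and on it
\begin{equation}\label{close}
\|DU(\theta)-\iota V\|\le2\tau R,\qquad\|U(\theta)-\bar u(\theta)\|_X\le2\tau R^2 .
\end{equation}
Hence $U(\theta)$ and $\bar u(\theta)$ lie in a fixed ball of $X$. On that ball, the first three derivatives of $F:X\to Y$ are $O(1)$.

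\medskip\noindent\textbf{Step 4: The unknown scaling.}
Define
\[
S(y,z):=\bigl(2^{j(\sigma-2)}P_jy,\ 2^{j(\sigma-1/2)}Q_jz\bigr)_{0\le j<J},\qquad G(\theta):=SF(U(\theta)).
\]
Each loss in \eqref{losses} is a positive multiple of the squared norm of one block of $G$. On $Y$, the operator $S$ has norm at most $\Gamma$. On $Y^\sigma$ with the norm \eqref{bandnorm}, its adjoint is an isometry. By \eqref{uniform}, the operator $T_u:=S\,DF(u)$ on $\cH$ therefore satisfies
\begin{equation}\label{ideal}
2\mu\|z\|\le\|T_u^*z\|\le(M/2)\|z\|\qquad\text{for all }u\in\cU\text{ and all }z .
\end{equation}
We claim that, for all $\theta,\theta'\in\cD$ and all $z$,
\begin{align}
\|G(\theta)-SF(\bar u(\theta))\|&=O(\epsilon^{3/2}),\label{e1}\\
\bigl|\,\|DG(\theta)^*z\|-\|T_{\bar u(\theta)}^*z\|\,\bigr|&=O(\epsilon^{3/2})\,\|z\|,\label{e2}\\
\|DG(\theta)-DG(\theta')\|&\le\bigl(\beta-1+O(\epsilon^{3/2})\bigr)\|\theta-\theta'\|.\label{e3}
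\end{align}
By \eqref{close}, the left side of \eqref{e1} is $O(\Gamma\tau R^2)$.

For \eqref{e2}, take adjoints with respect to $X$, and let $\xi:=(S\,DF(U(\theta)))^*z$ and $\bar\xi:=(S\,DF(\bar u(\theta)))^*z$. Then
\[
DG(\theta)^*z=DU(\theta)^*\xi,\qquad T_{\bar u(\theta)}^*z=\iota^*\bar\xi,\qquad
\|\xi\|=O(\Gamma)\|z\|,\qquad\|\xi-\bar\xi\|=O(\Gamma\tau R^2)\|z\| .
\]
The claim follows from \eqref{adj} and $\|DU(\theta)-D_0\|\le\tau R$.

For \eqref{e3}, let $\zeta$ be a unit parameter vector, and put $u:=U(\theta)$ and $u':=U(\theta')$. Then $(DG(\theta)-DG(\theta'))\zeta$ equals
\[
S\,DF(u')\bigl(DU(\theta)-DU(\theta')\bigr)\zeta
+S\int_0^1D^2F\bigl(u'+s(u-u')\bigr)\bigl[u-u',\,DU(\theta)\zeta\bigr]\,ds .
\]
The first term is $O(\Gamma\tau)\|\theta-\theta'\|$. In the second, replace $u$, $u'$ and $DU(\theta)\zeta$ by $\bar u(\theta)$, $\bar u(\theta')$ and $V\zeta$. By \eqref{close}, the difference $u-u'$ changes by at most $2\tau R\|\theta-\theta'\|$ in $X$, so the whole term changes by $O(\Gamma\tau R^2)\|\theta-\theta'\|$. After the replacement, \eqref{uniform} bounds the integrand in $Y^\sigma$ by $(\beta-1)\|\theta-\theta'\|$. Since $S$ has norm at most one on $Y^\sigma$, this proves \eqref{e3}.

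\medskip\noindent\textbf{Step 5: The iterates stay in $\cD$.}
Let $\rho(\theta):=\max_i\|G_i(\theta)\|$. For $\theta\in\cD$, split the norm \eqref{bandnorm} with $t=\sigma-1$ at level $J$. For the levels $j<J$, use \eqref{e1} and $2\sum_j4^{-j}\le4$. For the other levels, use the last bound in \eqref{uniform} and $2^{-J}\le\epsilon^2$. This yields
\begin{equation}\label{res}
\|F(\bar u(\theta))\|_{Y^{\sigma-1}}\le2\bigl(\rho(\theta)+O(\epsilon^{3/2})\bigr)+2^{-J}C_1(1+R)=2\rho(\theta)+O(\epsilon^{3/2}).
\end{equation}
We show by induction that
\begin{equation}\label{ind}
\|\theta_t-\theta_0\|\le\frac{4\kappa\sqrt m}\mu\bigl(\bar\rho-\rho(\theta_t)\bigr),\qquad\|\bar u(\theta_t)\|_{H^{\sigma-1}}\le B_1 .
\end{equation}
This holds at $t=0$, because $\rho(\theta_0)\le\|F(0)\|_{Y^\sigma}\le\bar\rho$. Suppose that it holds at $t$. If $\rho(\theta_t)=0$, the algorithm stops and there is nothing to prove. Otherwise $0<\rho(\theta_t)\le\bar\rho$, and the closed unit ball around $\theta_t$ lies in $\cD$ by the definitions of $R$ and $\cU$. By \eqref{ideal}, \eqref{e2} and \eqref{e3}, Proposition~\ref{prop:step} applies with the constants $\mu,M,\beta$. It gives $\theta_{t+1}\in\cD$, $\rho(\theta_{t+1})\le\bar\rho$, and the first part of \eqref{ind} at $t+1$. The second part then follows from \eqref{res} and \eqref{apriori}.

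\medskip\noindent\textbf{Step 6: The final bound.}
By Proposition~\ref{prop:step} and $m=2J$,
\[
\rho(\theta_t)\le\bar\rho\,\exp\Bigl(-\frac{\eta t}{8\kappa^3J}\Bigr).
\]
This is at most $\epsilon^{3/2}$ for all $t\ge C\eta^{-1}\log^2(1/\epsilon)$. For such $t$, the estimates \eqref{res}, \eqref{stab} and \eqref{close} give $\|u_{\theta_t}-u^\star\|_X=O(\epsilon^{3/2})$, which is at most $\epsilon$.
\qed

\subsection{Proof of corollary~\ref{cor:finite}}

The first statement follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:net} with $\tau=\epsilon^{2\sigma+2}$.

For the second, repeat the preceding proof with $\bar\rho\ge\|F(0)\|_{Y^\sigma}+1$. Define $\tilde S$ like $S$, with $\tilde P_j,\tilde Q_j$ in place of $P_j,Q_j$, and let $\tilde G:=\tilde S\circ F\circ U$. Let $\vartheta$ bound the quadrature errors on the unit ball of $C^1$. By \eqref{bandnorm} and Sobolev embedding, an $L^2$-unit vector in the range of $P_j$ or $Q_j$, with $j<J$, has $C^1$ norm $O(\Gamma)$. Hence $\tilde S-S$ has norm $O(\vartheta\,\Gamma^2\sqrt J)$ on $C^1(\overline\Omega)\times C^1(\partial\Omega)$.

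For $k\ge6$, the map $U$ is $C^2$ with values in $C^3(\overline\Omega)$. On $\cD$, its value and first two derivatives are bounded by a fixed power of $W$, while $\|U(\theta)\|_{C^1}=O(1)$. The last bound keeps the arguments of $\varphi$ in a fixed compact set. Therefore $F\circ U$ is $C^2$ with values in $C^1(\overline\Omega)\times C^1(\partial\Omega)$, and its value and first two derivatives are bounded on $\cD$ by a fixed power of $W$.

The quantities $\Gamma$, $J$ and $1/\epsilon$ are also bounded by powers of $W$. For $\vartheta\le W^{-C}$ with $C$ large, $\tilde G-G$ and its first two derivatives thus have norm at most $\epsilon^2$ on $\cD$. It follows that $\tilde G$ satisfies \eqref{e1}--\eqref{e3} and $\max_i\|\tilde G_i(\theta_0)\|\le\bar\rho$. Steps 5 and 6 use no other property of $G$, so they apply to $\tilde G$.

Finally, partition $\Omega$ and $\partial\Omega$ into pieces whose diameter is a small multiple of $\vartheta$. Taking one node in each piece, weighted by its measure, gives suitable rules with $O(\vartheta^{-d})$ nodes.
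\qed

\section{Additional detail and proof for section~\ref{sec:compare}}

Throughout this appendix, $s:=k-2$ and constants depend only on $k$.

\subsection{Eigenvalues of the residual kernel}

Let $n(\lambda)$ be the number of eigenvalues of $K$ greater than $\lambda$. We use the classical bracketing argument to show that, for some $c_1>0$,
\begin{equation}\label{weyl}
n(\lambda)=c_1\lambda^{-1/(2s)}+O\bigl(\lambda^{-1/(4s)}\bigr)\qquad\text{as }\lambda\to0 .
\end{equation}
By the min--max principle, $n(\lambda)$ is the largest dimension of a subspace on which $\ip{\xi}{K\xi}>\lambda\|\xi\|^2$ for $\xi\ne0$. Restricting to a subspace of finite codimension changes this count by at most that codimension.

By the definition of $\cH$, we have $\ip{\xi}{K\xi}=\mathbb E\sum_j\ip{\xi}{\psi_j''}^2$. Here the features are those in \eqref{features}, $\omega=\pm1$, and $b$ is uniform on $[-2,2]$. Let $\xi=y^{(s+1)}$ with $y\in H_0^{s+1}(\Omega)$, extended by zero, and put $x_0:=\omega b$. Integration by parts gives
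\[
\ip{\xi}{(\omega x-b)_+^{s}}=\pm s!\,y(x_0),\qquad\ip{\xi}{(\omega x-b)_+^{s-1}}=\pm(s-1)!\,y'(x_0).
\]
Also $x(\omega x-b)_+^{s-1}=x_0(\omega x-b)_+^{s-1}+\omega(\omega x-b)_+^s$. The three numbers $\ip{\xi}{\psi_j''}$ are therefore
\[
O(|y(x_0)|),\qquad\pm k!\,x_0\,y'(x_0)+O(|y(x_0)|),\qquad\pm k!\,y'(x_0).
\]
With $a(x):=(k!)^2(1+x^2)/4$, we obtain
\[
\ip{\xi}{K\xi}=\int_{-1}^1a(x)\,y'(x)^2dx+O\bigl(\|y\|\,\|y'\|+\|y\|^2\bigr).
\]

Divide $\Omega$ into $L$ equal intervals $I_l$ with midpoints $x_l$. Restrict to those $\xi$ that are orthogonal to the polynomials of degree at most $s$ on every $I_l$. This subspace has codimension $(s+1)L$. It consists of the functions $y^{(s+1)}$ with $y\in H_0^{s+1}(I_l)$ on each interval. Poincar\'e's inequality gives $\|y\|=O(1/L)\|y'\|$, so on this subspace
\[
\ip{\xi}{K\xi}=\bigl(1+O(1/L)\bigr)\sum_{l=1}^La(x_l)\,\|y'\|_{L^2(I_l)}^2 .
\]
On $I_l$, the function $z=y'$ ranges over a subspace of codimension $s$ in the periodic $H^s$ functions of mean zero. On that periodic space, the quotient $\|z\|^2/\|z^{(s)}\|^2$ has the eigenvalues $(\pi Lj)^{-2s}$, $j\ge1$, each twice. Counting them and summing over $l$ yields
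\[
n(\lambda)=\bigl(1+O(1/L)\bigr)\,\frac{\lambda^{-1/(2s)}}{\pi}\int_{-1}^1a(x)^{1/(2s)}dx+O(L).
\]
The choice $L=\lceil\lambda^{-1/(4s)}\rceil$ proves \eqref{weyl}.

\subsection{Proof of theorem~\ref{thm:lower}}

We choose data on which every span method reduces to a Krylov method for $K$. We then use a polynomial argument of the kind familiar from~\cite{nemirovsky}.

\medskip\noindent\textbf{Step 1: A wide spectral range inside one band.}
Let $N:=8T^2$ and $\lambda_*:=(C_2T^4)^{-2s}$, where $C_2$ is a large constant. The $q$ intervals $(\lambda_*N^{-i-1},\lambda_*N^{-i}]$, $0\le i<q$, are disjoint, and the splitting has at most $q-1$ cuts. Hence all eigenvectors belonging to one of these intervals lie in a single block. Write that interval as $(\Delta,N\Delta]$, so that $\Delta\ge\lambda_*N^{-q}$.

Divide it into the windows $(l\Delta,(l+1)\Delta]$, $1\le l<N$. For a given window, put $x:=(l\Delta)^{-1/(2s)}\ge C_2T^4$. By \eqref{weyl}, the number of eigenvalues in the window is at least
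\[
\frac{c_1x}{2s(l+1)}-C\sqrt x\ \ge\ \frac{c_1x}{16sT^2}-C\sqrt x\ >\ 2T,
\]
provided that $C_2$ is large enough.

\medskip\noindent\textbf{Step 2: The data.}
Let $A_bu:=(u(-1),u(1))$. The conditions
\begin{equation}\label{hide}
A_bA_r^*K^jf_l=0,\qquad0\le j<T,
\end{equation}
are $2T$ linear equations. By Step 1, the spectral subspace of the $l$th window contains an $L^2$-unit vector $f_l$ that satisfies them. Put $f:=\gamma\sum_{l=1}^{N-1}f_l$ with $\gamma>0$. Since $f=A_r(A_r^*K^{-1}f)$ and $A_r:\cH\to H^s$ is bounded,
\[
\|f\|_{H^s}\le C\|A_r^*K^{-1}f\|_{\cH}=C\|K^{-1/2}f\|\le C\gamma\sqrt{N/\Delta}.
\]
We choose $\gamma$ so that the right side equals one. Then $\gamma\ge c\,T^{-4s-1}N^{-q/2}\ge c\,(3T)^{-(q+4k)}$.

\medskip\noindent\textbf{Step 3: Reduction to polynomials.}
We claim that $\theta_t=A_r^*p_t(K)f$ for all $t\le T$, where $p_t$ is a polynomial of degree less than $t$ and $p_0=0$. Suppose that this holds up to time $t<T$. By \eqref{hide}, these iterates vanish at $\pm1$, so their boundary gradients are zero. The residual at time $t'\le t$ is $(Kp_{t'}(K)-1)f$, which lies in the block chosen in Step 1. The only gradient that can be nonzero is therefore $A_r^*(Kp_{t'}(K)-1)f$. This proves the claim at time $t+1$.

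\medskip\noindent\textbf{Step 4: The error.}
The polynomial $P(\lambda):=1-\lambda p_T(\lambda)$ has degree at most $T$ and $P(0)=1$. Let $|P|$ attain its maximum $P_{\max}\ge1$ over $[0,N\Delta]$ at $\lambda_0$. Markov's inequality for polynomials gives
\[
|P'|\le\frac{2T^2P_{\max}}{N\Delta}=\frac{P_{\max}}{4\Delta}\qquad\text{on }[0,N\Delta].
\]
Some window lies entirely within distance $2\Delta$ of $\lambda_0$, and $|P|\ge1/2$ on that window. The spectral subspaces of different windows are orthogonal, so
\[
\|u_{\theta_T}-u^\star\|_{H^2}\ge\|A_r\theta_T-f\|_{L^2}=\|P(K)f\|_{L^2}\ge\gamma/2 .
\]
Together with the bound on $\gamma$ from Step 2, this proves the theorem.
\qed

\end{document}
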